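\documentclass[11pt]{amsart}
\usepackage{amssymb,amsthm,mathtools,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ot}{\mathcal{O}_\tau}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\V}{V}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\begin{document}
\title{Quadratic optimization with many critical points is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
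We show that the complexity of unconstrained quadratic optimization over a compact algebraic manifold is governed by its generic Euclidean distance degree $\Delta$, the number of complex critical points of a generic quadratic. For any manifold given by a model of polynomial size, the problem is NP-hard (under nonuniform reductions) as soon as $\Delta$ is exponential. In particular, exponential Betti numbers force NP-hardness in every such model. We then show that Stiefel--Whitney classes can force it even when the Betti numbers are small. Consequently quadratic optimization is NP-hard over every polynomial-size model of the Grassmannian $\Gr(k,n)$, for every $k$ including $k=1$. Paired with a homotopy algorithm, our lower bound gives a dichotomy for explicit models: assuming that maximum cut requires exponential-size circuits, the problem has quasipolynomial complexity if and only if $\Delta$ is quasipolynomial.
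\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Quadratic programming (QP) is tractable over a sphere, and more generally over an intersection of a fixed number of quadrics \cite{Bar,GP}. Lai, Lim, and Ye \cite{LLY} discovered that it is NP-hard over the Grassmannian, even over the projective space $\Gr(1,n)$, and they checked that hardness survives in each of the models in common use. This raises two questions. What property of a manifold makes QP hard? And could a better model of the Grassmannian make it easy?

For the first question there is a natural candidate. The number of complex critical points is widely used as a proxy for the difficulty of an optimization problem \cite{DHOST}, and was proposed in this role for manifold optimization in \cite{LLYed}. In general the proxy fails. A linear function on the projection model of $\Gr(k,n)$ has $\binom nk$ critical points but is minimized by one eigenvalue decomposition, and semidefinite programming has exponential algebraic degree \cite{NRS}. We will prove that for the class of all quadratic objectives the proxy is nevertheless correct.

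Let $\Delta$ be the number of complex critical points of a generic quadratic on a compact manifold $\M\subseteq\R^N$. Let $\tau$ be the size of $\M$, a bound on the degrees, bit lengths, and logarithmic condition numbers in its description (Definition~\ref{def:model}). Our main result, Theorem~\ref{thm:main}, is that maximum cut on
\[
c\,\bigl(\log\Delta/\log\tau\bigr)^{1/24}
\]
vertices reduces to minimizing a convex quadratic over $\M$, with $c>0$ an absolute constant. No symmetry or combinatorial structure is assumed of $\M$. For sequences of models of size $n^{O(1)}$ and any fixed $\gamma>0$ we obtain the following.
\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lll}
\textsc{hypothesis} & \textsc{complexity of QP} & \textsc{result}\\\hline
$\Delta\ge 2^{n^\gamma}$ & NP-hard & Theorem~\ref{thm:main}\\
sum of Betti numbers $\ge 2^{n^\gamma}$ & NP-hard in every model & Corollary~\ref{cor:betti}\\
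diffeomorphic to $\Gr(k,n)$, any $1\le k<n$ & NP-hard in every model & Theorem~\ref{thm:gr}\\
explicit model & circuits of size polynomial in $n$ and $\Delta$ & Proposition~\ref{prop:alg}
\end{tabular}
\end{center}
The third row answers the second question. It also locates the difference between the sphere and projective space: the Stiefel--Whitney classes of the latter are incompatible with any tractable model. Our reductions are nonuniform and use numbers with polynomially many bits; Section~\ref{sec:cplx} says exactly what they rule out.

The proofs turn on the third derivative of $\M$, written locally as a graph. If this cubic form is rich enough, then a thin ellipsoid meets $\M$ only near the vertices of a small hypercube (Section~\ref{sec:free}). If it is nowhere rich, then a generic projection of $\M$ is the envelope of a family of quadrics with few parameters, and $\Delta$ is small (Section~\ref{sec:many}). In this sense the few-quadrics phenomenon of \cite{Bar,GP} is the only source of tractability. The envelope statement may be viewed as a higher-rank analogue of the Maschke--Pick--Berwald theorem, which says that a nondegenerate hypersurface with vanishing cubic form is a quadric \cite{NS}.

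The hardness results that followed \cite{LLY} treat the Stiefel and flag manifolds \cite{LLT}, the unbalanced Procrustes problem \cite{Shu}, and quadratic perturbations of a linear objective \cite{TKLL}. Each uses the equations of a particular matrix model. The classical lower bounds derived from degree or topology \cite{Str,BO} are unconditional but only logarithmic in the invariant. Algorithms polynomial in $\Delta$ or in related polar degrees are known \cite{BGHS,SS}, and the last row of the table is a variant of these, included so that both halves of the dichotomy hold in one model of computation. We know of no earlier result deducing NP-hardness from the number of critical points or from characteristic classes.

\subsection*{Notations}
Throughout, $\M\subseteq\R^N$ has dimension $d\ge1$, its Zariski closure is $X\subseteq\C^N$, and $X_{\mathrm{reg}}$ is the smooth locus of $X$. Points of $\C^N$ are denoted $z$. The degree of a locally closed set is that of its projective closure. The symbols $\Gr(k,n)$ and $\V(k,n)$ stand for the Grassmann and compact Stiefel manifolds, with no model implied. Constants in $O(\cdot)$ are absolute. An integer polynomial is \emph{$\tau$-small} if its degree is at most $\tau$ and its coefficients are at most $2^\tau$ in absolute value.

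\section{Models of a compact manifold}\label{sec:mod}

To speak of every model of a manifold we need a definition in place of a list. Any irreducible variety is the image of a hypersurface under a rational map, so we only have to measure such a presentation. Recall that the \emph{reach} of $\M$ is the supremum of those $r$ for which every point within distance $r$ of $\M$ has a unique nearest point on $\M$.

\begin{definition}[Size of a model]\label{def:model}
A compact real analytic submanifold $\M\subseteq\R^N$ without boundary is a \emph{model of size} $\tau\ge N$ if the following hold.
\begin{enumerate}[\upshape (a)]
\item $\M$ lies in the ball $\|z\|\le2^\tau$ and has reach at least $2^{-\tau}$.
\item There are $\tau$-small polynomials $F,\varphi_0,\dots,\varphi_N$ in $p=(p_0,\dots,p_d)$, with $F$ irreducible over $\C$, such that $\varphi=(\varphi_1,\dots,\varphi_N)/\varphi_0$ maps $P=\{F=0\}\subseteq\C^{d+1}$ dominantly to $X$, and maps the real points of $P$ with $\varphi_0\ne0$ into $\M$.
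\item At some real $p_*\in P$ with $\|p_*\|\le2^\tau$, both $|\varphi_0|$ and $|\partial F/\partial p_0|$ are at least $2^{-\tau}$.
\end{enumerate}
The model is \emph{explicit} if, in addition, $\varphi$ has a rational inverse $\psi$ given by $\tau$-small polynomials, and $F,\varphi_0,\dots,\varphi_N$ are computed by a division-free arithmetic circuit with at most $\tau$ gates, each computing a $\tau$-small polynomial.
\end{definition}

By (b), $X$ is irreducible of dimension $d$ and defined over $\mathbb{Q}$. It may be singular, and its degree may be exponential in $\tau$. Explicitness is needed only in Section~\ref{sec:alg}.

The projection model of $\Gr(k,n)$ is explicit of size $n^{O(1)}$: take $F=p_0$ and $\varphi(U)=Y(Y^\tp Y)^{-1}Y^\tp$ with $Y=\begin{bsmallmatrix}I\\U\end{bsmallmatrix}$. The Cayley transform gives presentations of size $n^{O(1)}$ for the usual models of $\SO(n)$, of $\V(k,n)$ with $k<n$, and of flag manifolds. Hypersurfaces are covered by taking $\varphi$ to be the identity. The image of a model under any embedding by $\tau$-small polynomials is a model of size $\tau^{O(1)}$, provided that its reach is at least $2^{-\tau^{O(1)}}$.

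\section{Background and assumptions}

\subsection{Counting critical points}
The \emph{generic Euclidean distance degree} $\Delta=\Delta(\M)$ is the number of critical points on $X_{\mathrm{reg}}$ of
\begin{equation}\label{eq:f}
f(z)=\tfrac12z^\tp Az+b^\tp z
\end{equation}
for generic symmetric $A$ and generic $b$; see \cite{DHOST}. These are the points of the conormal variety
\[
\mathcal{N}=\overline{\{(z,\eta):z\in X_{\mathrm{reg}},\ \eta^\tp T_zX=0\}}\subseteq\C^{2N},\qquad\dim\mathcal{N}=N,
\]
at which $\eta=Az+b$. By generic smoothness and a dimension count, they are nondegenerate and avoid any prescribed proper subvariety of $X$. Likewise, for almost every real $f$, all critical points of $f|_\M$ lie in $X_{\mathrm{reg}}$.

For $0\le i\le d$, let $s_i$ be the number of critical points of a generic linear function on the smooth locus of the intersection of $X$ with $i$ generic affine hyperplanes. A theorem of Maxim, Rodriguez, Wang, and Wu \cite[Theorem~1.4]{MRWW} states that, for any irreducible affine $X$, the closure of $\mathcal{N}$ in $\mathbb{P}^N\times\mathbb{P}^N$ has class $\sum_is_i[\mathbb{P}^i\times\mathbb{P}^{N-i}]$.

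\begin{lemma}\label{lem:delta}
We have $\Delta=\deg\mathcal{N}$ and $\dim H^*(\M;\mathbb{F}_2)\le\Delta\le s_0+\dots+s_d$.
\end{lemma}
\begin{proof}
The boundary of $\mathcal{N}$ at infinity has dimension $N-1$, and containing a given line is a condition of codimension $N$ on a Lagrangian subspace of $\C^{2N}$. So the generic Lagrangian $\{\eta=Az\}$ misses this boundary. Hence $(z,\eta)\mapsto\eta-Az$ is finite of degree $\deg\mathcal{N}$ on $\mathcal{N}$, which is the first claim. The lower bound is the Morse inequality. For the upper bound, the closure of $\{\eta=Az+b\}$ in $\mathbb{P}^N\times\mathbb{P}^N$ has the class of the diagonal. Its intersection number with the closure of $\mathcal{N}$ is $\sum_is_i$, and in a homogeneous space this bounds the number of isolated intersection points.
\end{proof}

We will use two forms of B\'ezout's inequality \cite{Ful} for an irreducible affine variety $Y$.
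\begin{enumerate}
\item[(B1)] If polynomials of degree at most $D$ cut out, in a Zariski open subset of $Y$, a set having an irreducible component of codimension $j$, then this component has degree at most $D^j\deg Y$.
\item[(B2)] If a rational map on $Y$ has numerators and a common denominator of degree at most $D$, and its image has dimension $j$, then the image has degree at most $D^j\deg Y$.
\end{enumerate}
One takes $j$ generic combinations of the equations for (B1), and pulls back $j$ generic hyperplanes for (B2).

\subsection{Free subspaces}
Let $\K$ be a field of characteristic zero and $B:\K^d\times\K^d\to\K^c$ a symmetric bilinear map. A subspace with basis $u_1,\dots,u_k$ is \emph{free} if the vectors $B(u_i,u_j)$, $i\le j$, are linearly independent. The name comes from the free maps of Nash and Gromov \cite{Gro}. We regard a symmetric trilinear form $C$ as the bilinear map $(u,v)\mapsto C(u,v,\cdot)$.

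A \emph{projection} is a linear map $(x,y):\C^N\to\C^d\times\C$. Near a point of $X_{\mathrm{reg}}$ at which $x$ is a local coordinate system, we have $y=h(x)$ on $X$ for a holomorphic function $h$.

\begin{definition}[Free rank]
The \emph{free rank} $\kappa=\kappa(\M)$ is the largest dimension of a free subspace of the third derivative $D^3h$, over all projections and all such points.
\end{definition}

Freeness is a Zariski open condition, so a generic projection, point, and $\kappa$-dimensional subspace attain the maximum.

We will use the following familiar observation, which goes back to Flanders \cite{Fla}. If $L(s)$ is a polynomial or analytic family of matrices whose rank is largest at $s=0$, then
\begin{equation}\label{eq:fl}
L'(0)\ker L(0)\subseteq\im L(0).
\end{equation}
The next lemma applies it in the same way as recent work on slice rank and strength \cite{CM,KLP}.

\begin{lemma}\label{lem:lin}
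Suppose $B$ has no free subspace of dimension $k$.
\begin{enumerate}[\upshape (a)]
\item There is a subspace $E\subseteq\K^d$ of codimension less than $k$ with $\rank B(v,\cdot)\le k^3$ for all $v\in E$.
\item There is a subspace $\Xi\subseteq(\K^c)^*$ of codimension at most $k^3$ with $\rank(\xi\circ B)\le4k^3$ for all $\xi\in\Xi$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $d<k$, take $E=0$. Otherwise pass to the algebraic closure, where the hypothesis persists by Zariski density. Let $Z$ be the closed cone $\{v:\rank B(v,\cdot)\le k^2\}$. For generic $u_1,\dots,u_k$, the map $L(S)=\sum_{i,j}s_{ij}B(u_i,u_j)$ on symmetric $k\times k$ matrices has the largest possible rank, and by hypothesis it annihilates some $S\ne0$. Pick $j$ with $v=\sum_is_{ij}u_i\ne0$. Replacing $u_j$ by $u_j+sw$ and applying \eqref{eq:fl} gives $B(v,w)\in\im L$ for all $w$, so $v\in Z$. Thus $Z$ meets a generic $k$-dimensional subspace nontrivially, and has an irreducible component $Z_1$ of codimension less than $k$.

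Let $E$ be the span of $Z$. If an irreducible closed cone $Z_j\subseteq E$ differs from $E$, then it is not invariant under translation along some line in $Z$. Let $Z_{j+1}$ be the closure of its sum with that line; this has larger dimension. So $Z_j=E$ for some $j\le k$, and $\rank B(v,\cdot)\le jk^2$ on $Z_j$. Since $E$ is Galois invariant, it is defined over $\K$.

(b) Choose $v_0\in E$ maximizing $\rank B(v_0,\cdot)$, and let $\Xi$ be the annihilator of $\im B(v_0,\cdot)$. By \eqref{eq:fl}, for $\xi\in\Xi$ the form $\xi\circ B$ vanishes identically on $E\cap\ker B(v_0,\cdot)$. This subspace has codimension at most $2k^3$.
\end{proof}

\subsection{Complexity theoretic conventions}\label{sec:cplx}
We work in the bit model. An instance of QP over $\M$ is a quadratic polynomial $f$ with rational coefficients, of total length at most $\ell$, and the task is to compute $\min_\M f$ to within $2^{-\ell}$. In \emph{convex QP} the Hessian of $f$ is positive definite, so the problem is linear least squares over $\M$.

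An arbitrary sequence of models $\M_n$ need not be computable, so we let reductions be Boolean circuits depending on the model. We call QP over $\M_n$ \emph{NP-hard} if maximum cut \cite{Karp} on $m$ vertices reduces to it, with $n=m^{O(1)}$, by circuits of size $m^{O(1)}$. This excludes a polynomial-time algorithm unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. It does not exclude an FPTAS, as \cite{LLY} does for the models considered there.

\section{NP-hardness of QP with large free rank}\label{sec:free}

In this section $\M$ is a model of size $\tau$, and $m\ge2$ is an integer with $\kappa\ge2m^4$. We write $\alpha\lesssim\beta$ or $\alpha=\Ot(\beta)$ for $|\alpha|\le2^{\tau^{O(1)}}\beta$. We first find a real point at which freeness holds quantitatively.

\begin{lemma}\label{lem:point}
There are $z_0\in\M$, a real projection $(x,y)$ and vectors $v_1,\dots,v_\kappa\in\R^d$ of norm $\lesssim1$, and radii $r,r'\gtrsim1$, with the following properties.
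\begin{enumerate}[\upshape (a)]
\item There is an analytic map $g:\{\xi\in\R^d:\|\xi\|\le r\}\to\M$ with $g(0)=z_0$ and $x(g(\xi))=x(z_0)+\xi$. Its derivatives of order at most four are $\lesssim1$, and its image contains every point of $\M$ within distance $r'$ of $z_0$.
\item Let $Q$ and $C$ be the second and third derivatives of $y\circ g$ at $0$. The eigenvalues of the matrix $(Q(v_i,v_j))$ have modulus $\gtrsim1$, and $\|\sum_{i,j}s_{ij}C(v_i,v_j,\cdot)\|\gtrsim\|S\|$ for all symmetric $S$.
\end{enumerate}
\end{lemma}
\begin{proof}
At a generic point, \eqref{eq:fl} gives $D^3h(v,v,\cdot)=0$ for every $v\in\ker D^2h$. A free subspace therefore meets this kernel trivially. Hence $\rank D^2h\ge\kappa$ for a generic projection and point, and a generic $\kappa$-dimensional subspace is both free and nondegenerate for $D^2h$.

Regard the point $p\in P$, the projection, and $v_1,\dots,v_\kappa$ as variables. Consider three rational functions of them: the Jacobian determinant of $x\circ\varphi$ with respect to the local coordinates $p_1,\dots,p_d$ on $P$; the determinant of $(D^2h(v_i,v_j))$; and a maximal minor of $(D^3h(v_i,v_j,\cdot))_{i\le j}$. We may choose the minor so that none of the three vanishes identically. By implicit differentiation and Cramer's rule they have $\tau^{O(1)}$-small numerators. Their denominators are products of $\tau^{O(1)}$ factors, each equal to $\varphi_0$, to $\partial F/\partial p_0$, or to the numerator of the Jacobian determinant.

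Let $G$ be the product of the three numerators. As $F$ is irreducible and does not divide $G$, their resultant $R$ with respect to $p_0$ is nonzero. Moreover $R=R_1F+R_2G$, with $R,R_1,R_2$ all $\tau^{O(1)}$-small. A nonzero polynomial cannot vanish on a grid whose sides have more points than its degree. So $R\ne0$ at a point where the projection and the $v_i$ have integer entries at most $\tau^{O(1)}$, and where $p_1,\dots,p_d$ are dyadic rationals of $\tau^{O(1)}$ bits within $2^{-\tau^{O(1)}}$ of the corresponding coordinates of $p_*$. There $|R|\gtrsim1$. By the implicit function theorem we can complete these coordinates to a real $p\in P$ near $p_*$ with $|\varphi_0|,|\partial F/\partial p_0|\gtrsim1$. Then $|G|\gtrsim1$. Each factor of $G$ is $\lesssim1$, so each is $\gtrsim1$.

Put $z_0=\varphi(p)$. The lower bounds on the determinants give (b), and the quantitative inverse function theorem gives $g$ and $r$. Take $r'\gtrsim1$ smaller than both the reach and $r/\|x\|$. The part of $\M$ within distance $r'$ of $z_0$ is connected \cite[Remark~4.15]{Fed} and misses $g(\{\|\xi\|=r\})$, so it lies in the image of $g$.
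\end{proof}

Next we put $Q$ and $C$ in a normal form on a subspace. The target cubic is the one Nesterov \cite{Nes} attaches to the complete graph. That cubics of high rank specialize to all small cubics is known over algebraically closed fields \cite{DES}. We need a real version with bounds, and for this we use the Borsuk--Ulam theorem, as is customary for forms of odd degree; see \cite{DK}.

\begin{lemma}\label{lem:frame}
After replacing $y$ by $-y$ if necessary, there are vectors $u_i$, $1\le i\le m$, and $w_{ij}$, $1\le i<j\le m$, in $\R^d$, of norm $\lesssim1$, such that $u=\sum_ia_iu_i$ and $w=\sum_{i<j}b_{ij}w_{ij}$ always satisfy
\begin{equation}\label{eq:frame}
\begin{aligned}
Q(u,u)&=2\|a\|^2,&\qquad Q(u+w,u+w)&\ge\|a\|^2+\|b\|^2,\\
C(u,u,u)&=0,& C(u,u,w)&=8\sum\nolimits_{i<j}b_{ij}a_ia_j.
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
Let $\mu=\binom{m+2}3$, so that $m(\mu+1)\le m^4\le\kappa/2$. We may assume that at least half of the eigenvalues in Lemma~\ref{lem:point}(b) are positive. Then the span of the $v_i$ contains vectors $e_{il}$, $1\le i\le m$, $0\le l\le\mu$, of norm $\lesssim1$, that are orthonormal for $Q/2$. For a unit vector $\zeta\in\R^{\mu+1}$ put $u_i=\sum_l\zeta_le_{il}$. The $\mu$ numbers $C(u_i,u_j,u_l)$, $i\le j\le l$, are odd continuous functions of $\zeta$. By the Borsuk--Ulam theorem they have a common zero, which we fix. This gives the left column of \eqref{eq:frame}.

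The bound $\|\sum s_{ij}C(u_i,u_j,\cdot)\|\gtrsim\|S\|$ is inherited from the $v_i$. So there are vectors $w'_{ij}$ of norm $\lesssim1$ with $C(u,u,w'_{ij})=8a_ia_j$ for all $a$. In the span of the $e_{il}$, the conditions $Q(u_i,\cdot)=0$ and $C(u_i,u_j,\cdot)=0$ define a subspace of dimension at least $m(\mu+1)-m(m+3)/2\ge\binom m2$. Choose $w''_{ij}$ in it, orthonormal for $Q/2$, and set $w_{ij}=w'_{ij}+\lambda w''_{ij}$ with $\lambda\ge1$. The last identity in \eqref{eq:frame} holds for every $\lambda$, and
\[
Q(u+w,u+w)=2\|a\|^2+2\lambda^2\|b\|^2+\Ot(\|a\|\|b\|+\lambda\|b\|^2).
\]
A suitable $\lambda\lesssim1$ gives the required inequality.
\end{proof}

These lemmas describe $\M$ only near $z_0$, whereas an unconstrained problem sees all of $\M$. The objective below does its own localizing: its sublevel set is a tiny ellipsoid that osculates $\M$.

\begin{proposition}[Hypercube from a convex quadratic]\label{prop:cube}
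Let $\eta=(10m)^{-7}$. There are a convex quadratic $f_0$ and affine functions $A_1,\dots,A_m$ on $\R^N$, with real coefficients $\lesssim1$, such that:
\begin{enumerate}[\upshape (i)]
\item if $z\in\M$ and $f_0(z)\le1$, then $f_0(z)\ge\sum_i(A_i(z)^2-1)^2-\eta$;
\item for each $\sigma\in\{-1,1\}^m$ there is $z\in\M$ with $A(z)=\sigma$ and $f_0(z)\le\eta$.
\end{enumerate}
\end{proposition}
\begin{proof}
For $z\in\R^N$ write $\xi=x(z)-x(z_0)=u+w+\omega$, with $u,w$ as in Lemma~\ref{lem:frame} and $\omega$ orthogonal to all $u_i,w_{ij}$. Let $t=y(z)-y(z_0)-D(y\circ g)(0)\xi$, and let $\nu$ be the component of $z-z_0$ normal to $T_{z_0}\M$. By \eqref{eq:frame} and Lemma~\ref{lem:point}, the quantities $a,b,\omega,t,\nu$ are affine functions of $z$ with coefficients $\lesssim1$, and $\|z-z_0\|\lesssim\|\xi\|+\|\nu\|$.

Let $\varepsilon>0$ be small. No implied constant below depends on $\varepsilon$, so some $\varepsilon=2^{-\tau^{O(1)}}$ will do. Set
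\[
A=\frac a{\varepsilon^2},\quad B=\frac b{\varepsilon^3},\quad T=\frac t{\varepsilon^4},\quad\Omega=\frac\omega{\varepsilon^6},\quad S=\frac{t-\frac12Q(u+w,u+w)}{\varepsilon^7},
\]
and define the quadratic polynomial
\[
f_0=\frac{(T-m)^2}\varepsilon+T^2-S+2\|B\|^2-2\|A\|^2+m+\|\Omega\|^2+\frac{\|\nu\|^2}{\varepsilon^7}.
\]
The quadratic part of $-S$ dominates $2\|A\|^2$, so $f_0$ is convex. Since $T^2-T/\varepsilon^3\ge-1/(4\varepsilon^6)$, we have on all of $\R^N$
\[
f_0\ge-\frac1{4\varepsilon^6}+\frac{\|a\|^2+\|b\|^2}{4\varepsilon^7}+\|\Omega\|^2+\frac{\|\nu\|^2}{\varepsilon^7}.
\]
Now let $z\in\M$ with $f_0(z)\le1$. Then
\begin{equation}\label{eq:crude}
\|a\|,\|b\|,\|\nu\|\lesssim\varepsilon^{1/2},\qquad\|\Omega\|\lesssim\varepsilon^{-3}.
\end{equation}
Hence $\|z-z_0\|\lesssim\varepsilon^{1/2}$. So $z=g(\xi)$ and $t=\frac12Q(\xi,\xi)+\frac16C(\xi,\xi,\xi)+\Ot(\|\xi\|^4)$.

Put $\rho=(\|A\|^2+\varepsilon^2\|B\|^2)^{1/2}$, so that $\|u+w\|\lesssim\varepsilon^2\rho$. In the expansion of $t$, the terms involving $\omega$ are $\Ot(\varepsilon^2\rho\|\omega\|+\|\omega\|^2)$. The remaining cubic terms with at least two factors $w$ are $\Ot(\varepsilon^2\rho\|b\|^2)$. By \eqref{eq:frame},
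\begin{equation}\label{eq:S}
S=4\sum\nolimits_{i<j}B_{ij}A_iA_j+\Ot\bigl(\varepsilon\rho\|B\|^2+\varepsilon\rho^4+\varepsilon\rho\|\Omega\|+\varepsilon^5\|\Omega\|^2\bigr).
\end{equation}
As $\varepsilon\|B\|\le\rho$, it follows that
\begin{equation}\label{eq:Sb}
|S|\lesssim\rho^2\|B\|+\varepsilon\rho^4+\varepsilon\rho\|\Omega\|+\varepsilon^5\|\Omega\|^2.
\end{equation}
Together with \eqref{eq:crude} this gives $\varepsilon^3|S|\lesssim\varepsilon^{1/2}(1+\rho^2)$, and therefore
\begin{equation}\label{eq:T}
T=\frac{Q(u+w,u+w)}{2\varepsilon^4}+\varepsilon^3S\ge\frac{\rho^2}4-1.
\end{equation}
By the arithmetic-geometric mean inequality, \eqref{eq:Sb} also gives $|S|\le\|B\|^2+\frac12\|\Omega\|^2+\Ot(1+\rho^4)$. Thus
\[
\frac{(T-m)^2}\varepsilon+\|B\|^2+\frac12\|\Omega\|^2\lesssim1+\rho^4.
\]
If $\rho^2>8(m+1)$, then $T-m\ge\rho^2/8$ by \eqref{eq:T}, which contradicts the last display for small $\varepsilon$. So $\rho\lesssim1$, and then $\|B\|,\|\Omega\|\lesssim1$. Now \eqref{eq:S} and \eqref{eq:T} become
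\begin{equation}\label{eq:ST}
S=4\sum\nolimits_{i<j}B_{ij}A_iA_j+\Ot(\varepsilon),\qquad T=\|A\|^2+\Ot(\varepsilon).
\end{equation}
Substituting, and expanding $\|A\|^4$, we obtain
\begin{equation}\label{eq:sos}
f_0=\sum_i(A_i^2-1)^2+2\sum_{i<j}(B_{ij}-A_iA_j)^2+\frac{(T-m)^2}\varepsilon+\|\Omega\|^2+\frac{\|\nu\|^2}{\varepsilon^7}+\Ot(\varepsilon).
\end{equation}
This proves (i).

For (ii), take $z=g(\xi)$ with $A=\sigma$, $B_{ij}=\sigma_i\sigma_j$, and $\Omega=0$. The Taylor expansion gives \eqref{eq:ST} and \eqref{eq:sos} directly at this point. Here $T-m=\Ot(\varepsilon)$ and $\|\nu\|\lesssim\|\xi\|^2\lesssim\varepsilon^4$, so $f_0(z)=\Ot(\varepsilon)$.
\end{proof}

\begin{theorem}[Maximum cut as convex QP]\label{thm:cut}
Let $\M$ be a model of size $\tau$ with $\kappa\ge2m^4$, $m\ge2$. Then maximum cut on $m$ vertices reduces to one instance of convex QP over $\M$ by a circuit of size $\tau^{O(1)}$.
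\end{theorem}
\begin{proof}
For a graph $G$ on $\{1,\dots,m\}$, let $\upsilon(G)\le m^2/2$ be the least number of edges left uncut by a bipartition. Put $\Lambda=(10m)^6$, so that $\Lambda\eta\le1/20$, and
\[
f_G=\Lambda f_0+\frac14\sum_{\{i,j\}\text{ an edge}}(A_i+A_j)^2.
\]
By Proposition~\ref{prop:cube}(ii), $\min_\M f_G\le\upsilon(G)+1/20$. At a minimizer, therefore, $\Lambda f_0\le m^2/2+1/20$. Then (i) gives $\Lambda f_0\ge-1/20$ and $\sum_i(A_i^2-1)^2\le m^2/\Lambda$, so $A_i^2\ge1-10^{-3}m^{-2}$ for all $i$. Partition the vertices by the sign of $A_i$. Each uncut edge contributes at least $1-10^{-3}m^{-2}$ to $f_G$. Hence $|\min_\M f_G-\upsilon(G)|\le1/10$.

Round the coefficients of $f_0$ and of the $A_i$ to $\tau^{O(1)}$ bits, adding a small multiple of $\|z\|^2$ to $f_0$ to ensure strict convexity. As $\M$ lies in the ball of radius $2^\tau$, this can be done while changing $f_G$ by at most $1/10$ on $\M$. The rounded data do not depend on $G$ and are built into the circuit. The minimum to within $1/4$ determines $\upsilon(G)$.
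\end{proof}

\section{NP-hardness of QP with many critical points}\label{sec:many}

We now show that small free rank forces $\Delta$ to be small. The hypothesis is a condition on $D^3h$ at each point separately, and the first task is to integrate it. The outcome is that, up to matrices of low rank, the Hessian of $h$ depends on only a few parameters.

\begin{proposition}[Rigidity of the Hessian]\label{prop:rigid}
Let $h$ be holomorphic on a connected open set $U\subseteq\C^d$, with Hessian $H(x)$, and suppose that $D^3h(x)$ has no free subspace of dimension $k$ for any $x\in U$. Fix any system of holomorphic coordinates on $U$. Then there are a nonempty open $U'\subseteq U$, a set $L\subseteq U$ that is, in those coordinates, an open piece of an affine subspace of dimension $\delta\le2k^3$, and a holomorphic map $\theta:U'\to L$, such that
\[
\rank\bigl(H(x)-H(\theta(x))\bigr)\le3k^3\qquad\text{for all }x\in U'.
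\]
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:lin}(a) over the field of meromorphic functions on $U$. After shrinking $U$ we obtain a holomorphic vector bundle $\mathcal{E}=\{(x,v):v\in E_x\}$ of rank $e>d-k$ on which $\rank D^3h(x)(v,\cdot,\cdot)\le k^3$. Consider
\[
\Gamma:\mathcal{E}\to\C^{2d},\quad\Gamma(x,v)=(v,H(x)v),\qquad d\Gamma(\dot x,\dot v)=\bigl(\dot v,\,H(x)\dot v+D^3h(x)(v,\dot x,\cdot)\bigr).
\]
The rank of $d\Gamma$ is at least $e$ and at most $d+k^3$. Choose $(x_0,v_0)$ near which it is constant, say $e+\delta$; then $\delta\le k^3+k\le2k^3$. A neighborhood of $(x_0,v_0)$ is mapped onto a submanifold $Z$ of dimension $e+\delta$.

The kernel of $d\Gamma$ at $(x_0,v_0)$ has dimension $d-\delta$ and contains no nonzero vector with $\dot x=0$. Choose $L$ of dimension $\delta$ through $x_0$, with tangent space complementary to the projection of this kernel to $\C^d$. Then $\Gamma$ restricts to a local biholomorphism from $\mathcal{E}|_L$ to $Z$. Inverting it, we get a holomorphic map $\vartheta$ from a neighborhood of $(x_0,v_0)$ to $L$ with
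\[
H(x)v=H(\vartheta(x,v))v.
\]
Pass to an open set on which the rank of $\partial\vartheta/\partial v$ is constant. There $\{v'\in E_x:\vartheta(x,v')=\vartheta(x,v)\}$ is a manifold of dimension at least $e-\delta$, and it lies in the kernel of $H(x)-H(\vartheta(x,v))$. So this matrix has rank at most $d-e+\delta\le3k^3$. Take $\theta(x)=\vartheta(x,v(x))$ for a local holomorphic section $v$.
\end{proof}

\begin{proposition}[Free rank bounds the number of critical points]\label{prop:degree}
Every model of size $\tau$ satisfies $\Delta\le\tau^{O((\kappa+1)^6)}$.
\end{proposition}
\begin{proof}
Put $k=\kappa+1$ and fix a generic projection $(x,y)$. It maps $X$ birationally to a hypersurface, so $\C(X)=\C(x,y)$. The entries of $\nabla h$ and $H$ are rational functions on $X$. Let $\mathcal{G}\subseteq\C^{2d}$ be the closure of the image of $(x,\nabla h)$, an irreducible variety of dimension $d$.

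\emph{Step 1: $\Delta\le(d+1)\deg\mathcal{G}$.} Let $\bar y$ be the trace of $y$ from $\C(X)$ to $\C(x,\nabla h)$, divided by the degree of this extension. The derivations $\partial_i=\partial/\partial x_i$ commute with the trace, so they all annihilate $y-\bar y$. Thus $y-\bar y$ is constant, and $X\dashrightarrow\mathcal{G}$ is birational.

For generic $c_1,\dots,c_i$, the function $y$ has $s_i$ nondegenerate critical points on $X_{\mathrm{reg}}\cap\{x_1=c_1,\dots,x_i=c_i\}$, and this intersection is transverse. The points do not depend on the linear forms $x_{i+1},\dots,x_d$, so by genericity $x$ is a local coordinate system at each of them. They are therefore nondegenerate solutions of
\[
(x_1,\dots,x_i,\partial_{i+1}h,\dots,\partial_dh)=(c_1,\dots,c_i,0,\dots,0).
\]
Hence the generic fiber of the rational map on the left has at least $s_i$ points. This map is the birational map to $\mathcal{G}$ followed by a coordinate projection, so $s_i\le\deg\mathcal{G}$. Now apply Lemma~\ref{lem:delta}.

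\emph{Step 2: a small family of tangent quadratics.} Let $P^\circ\subseteq P$ be the open set on which $\varphi_0$, $\partial F/\partial p_0$, and the Jacobian determinant of $x\circ\varphi$ are nonzero. On $P^\circ$ the functions $x,y,\nabla h,H$ are regular, with numerators and a common denominator of degree $\tau^{O(1)}$. Apply Proposition~\ref{prop:rigid} near a generic point of $P^\circ$, with the coordinates $p_1,\dots,p_d$. The set $L$ lies in a $\delta$-dimensional irreducible component $P_L$ of a linear section of $P^\circ$, and $\deg P_L\le\tau$. An open piece of the graph of $\theta$ lies in an irreducible component $I$ of
\[
\{(p,p')\in P^\circ\times P_L:\rank(H(p)-H(p'))\le3k^3\}.
\]
Then $I$ dominates $P$, so it has codimension at most $\delta$ in $P^\circ\times P_L$. By (B1), $\deg I\le\tau^{O(k^3)}$.

To $(p,p')\in I$ attach the quadratic polynomial $q(\xi)=\frac12\xi^\tp q_2\xi+q_1^\tp\xi+q_0$ with
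\[
q_2=H(p'),\qquad q_1=\nabla h-q_2x,\qquad q_0=y-x^\tp\nabla h+\tfrac12x^\tp q_2x,
\]
where $x,y,\nabla h$ are evaluated at $p$. By construction,
\begin{equation}\label{eq:tangent}
q(x)=y,\qquad\nabla q(x)=\nabla h.
\end{equation}
Along a tangent vector to $I$ with $dp'=0$ we have $dq_2=0$, $dq_1=(H(p)-H(p'))\,dx$, and $dq_0=-x^\tp dq_1$. So the differential of $(p,p')\mapsto q$ has rank at most $\delta+3k^3$. Let $\mathcal{Q}$ be the closure of the image of this map. By (B2),
\[
R\coloneqq\dim\mathcal{Q}\le5k^3,\qquad\beta\coloneqq\deg\mathcal{Q}\le\tau^{O(k^3)}.
\]

\emph{Step 3: recovering $\mathcal{G}$ from the envelope.} Generic linear projections of $\mathcal{Q}$ to hypersurfaces supply polynomials of degree at most $\beta$ that vanish on $\mathcal{Q}$ and whose differentials cut out $T_q\mathcal{Q}$ for all $q$ in a smooth dense open subset $\mathcal{Q}^\circ$. A tangent vector $\dot q\in T_q\mathcal{Q}$ is itself a quadratic polynomial. Consider
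\[
\{(x,q)\in\C^d\times\mathcal{Q}^\circ:\dot q(x)=0\text{ for all }\dot q\in T_q\mathcal{Q}\}.
\]
The condition says that evaluation at $x$ lies in the span of those differentials. It is expressed by minors of degree at most $D=(d+1)^2\beta+2$.

Differentiating the first identity in \eqref{eq:tangent} along $I$ and using the second gives $(dq)(x)=0$. Since $I\to\mathcal{Q}$ is generically a submersion, the pairs $(x,q)$ arising from a dense open subset of $I$ lie in one irreducible component $J$ of the displayed set. This component dominates $\C^d$, so its codimension in $\C^d\times\mathcal{Q}$ is at most $R$.

On $J$ we have $d(q(x))=\nabla q(x)^\tp dx$. Hence the function $q(x)\in\C(J)$ is algebraic over $\C(x_1,\dots,x_d)$, and so are its partial derivatives, which are the entries of $\nabla q(x)$. The image of
\[
J\to\C^{2d},\qquad(x,q)\mapsto(x,\nabla q(x))=(x,\,q_2x+q_1)
\]
is therefore irreducible of dimension $d$. By \eqref{eq:tangent} its closure contains $\mathcal{G}$, so it equals $\mathcal{G}$. This map is linear in the Segre coordinates $(x,q,x\otimes q)$, in which $\C^d\times\mathcal{Q}$ has degree $\binom{d+R}R\beta$. Applying (B1) and (B2) in these coordinates,
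\[
\deg\mathcal{G}\le\binom{d+R}R\beta D^R\le\tau^{O(k^6)}.\qedhere
\]
\end{proof}

Step 3 also shows that the image of $X$ in $\C^{d+1}$ is the closure of an $R$-parameter family of sets, each a component of an intersection of at most $R+1$ quadrics, namely $y=q(x)$ and $\dot q(x)=0$ for $\dot q\in T_q\mathcal{Q}$. Here $R\le5(\kappa+1)^3$ does not depend on $\tau$.

We arrive at our main result.

\begin{theorem}[QP with many critical points is NP-hard]\label{thm:main}
There is an absolute constant $c>0$ such that, for every model $\M$ of size $\tau$ and every integer $m$ with
\[
2\le m\le c\,\bigl(\log\Delta(\M)/\log\tau\bigr)^{1/24},
\]
maximum cut on $m$ vertices reduces to one instance of convex QP over $\M$ by a circuit of size $\tau^{O(1)}$. In particular, if $\M_n$ has size $n^{O(1)}$ and $\Delta(\M_n)\ge2^{n^\gamma}$ for some $\gamma>0$ and all large $n$, then convex QP over $\M_n$ is NP-hard.
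\end{theorem}
\begin{proof}
For small enough $c$, Proposition~\ref{prop:degree} gives $\kappa\ge2m^4$. Apply Theorem~\ref{thm:cut}.
\end{proof}

By Lemma~\ref{lem:delta}, the hypothesis can be verified without knowing the model.

\begin{corollary}[Betti numbers force NP-hardness]\label{cor:betti}
If $\M_n$ has size $n^{O(1)}$ and $\dim H^*(\M_n;\mathbb{F}_2)\ge2^{n^\gamma}$ for some $\gamma>0$ and all large $n$, then convex QP over $\M_n$ is NP-hard.
\end{corollary}

This applies to every polynomial-size model of the $n$-torus, of $\SO(n)$, of the manifold of complete flags in $\R^n$, and of $\V(k,n)$ with $n^\gamma\le k<n$. Their total mod $2$ Betti numbers are $2^n$, $2^{n-1}$, $n!$, and $2^k$.

\section{NP-hardness for every model of the Grassmannian}\label{sec:gr}

The total mod $2$ Betti number of $\Gr(k,n)$ is $\binom nk$, so Corollary~\ref{cor:betti} says nothing when $k$ is fixed. For this case we bound $\kappa$ from below by characteristic classes, going through the second fundamental form.

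\begin{lemma}\label{lem:II}
If the second fundamental form of $X$ at a smooth point has a free subspace $V$ of dimension $j(j+3)/2$, then $\kappa\ge j$.
\end{lemma}
\begin{proof}
Choose linear coordinates $(x,\nu)$ centered at the point, in which $X$ is given by $\nu=\frac12B(x,x)+O(\|x\|^3)$. Since $V$ is free for $B$, every quadratic form on $V$ is a linear function of $B(x,x)$. So some linear function $y$ of $\nu$ has an expansion $\frac12Q(x,x)+\frac16C(x,x,x)+\cdots$ with $Q$ nondegenerate on $V$. Replace $x$ by $x+L\nu$, with $L$ linear. In the new coordinates the cubic term of $y$ is
\[
\tfrac16C(x,x,x)-\tfrac12Q\bigl(x,LB(x,x)\bigr).
\]
As $L$ varies, $x\mapsto LB(x,x)$ takes in every quadratic map $V\to V$. So the cubic term can be made to restrict to any cubic form on $V$. Choose $\sum_{1\le i\le l\le j}a_ia_lb_{il}$, where $(a,b)$ are coordinates on $V$. Then $\{b=0\}$ is a free subspace of dimension $j$.
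\end{proof}

Cohomology in the rest of this section has coefficients in $\mathbb{F}_2$, and $w$ denotes the total Stiefel--Whitney class.

\begin{proposition}[Free rank bounds characteristic classes]\label{prop:sw}
Let $\M$ be a model and $r=\bigl((\kappa+1)(\kappa+4)/2\bigr)^3$. There is a class $\alpha=1+\alpha_1+\dots+\alpha_r$, with $\alpha_i\in H^i(\M)$, such that $\alpha\,w(T\M)$ vanishes in all degrees above $5r$.
\end{proposition}
\begin{proof}
Let $\mathcal{V}\subseteq\M\times\R^N$ be the normal bundle, of rank $c=N-d$. Choose real linear coordinates $x$ forming a transcendence basis of $\K=\R(X)$. At a generic point, the second derivatives of the other $c$ coordinates with respect to $x$ represent the second fundamental form, and they define a symmetric bilinear map $\K^d\times\K^d\to\K^c$. By Lemma~\ref{lem:II} it has no free subspace of dimension $(\kappa+1)(\kappa+4)/2$. So Lemma~\ref{lem:lin}(b) gives a subbundle $\Xi\subseteq\mathcal{V}$ of corank $s\le r$, defined by rational functions over a dense open subset of $\M$, such that the second fundamental form in every direction $\xi\in\Xi$ has rank at most $4r$.

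Clear denominators in the Pl\"ucker coordinates of $\Xi$, and consider the ideal of analytic functions on $\M$ that they generate. By Hironaka's principalization theorem \cite{BM}, finitely many blowups with smooth centers make this ideal locally principal. We obtain a compact manifold $\widetilde\M$ and a map $\sigma:\widetilde\M\to\M$, which is a diffeomorphism between dense open sets and has degree one mod $2$, such that $\Xi$ extends to a subbundle $\widetilde\Xi\subseteq\sigma^*\mathcal{V}$. The rank bound extends by continuity. Let $\mathcal{W}=\sigma^*\mathcal{V}/\widetilde\Xi$, a bundle of rank $s$. Since $T\M\oplus\mathcal{V}$ is trivial,
\begin{equation}\label{eq:w}
w(\widetilde\Xi)^{-1}=w(\mathcal{W})\,\sigma^*w(T\M).
\end{equation}

We claim that this class vanishes in degrees above $5r$. We may assume $\widetilde\Xi\ne0$. The Gauss map $\mathbb{P}(\mathcal{V})\to\mathbb{RP}^{N-1}$ has rank $c-1$ plus the rank of the second fundamental form in the given direction. So the induced map $\mathbb{P}(\widetilde\Xi)\to\mathbb{RP}^{N-1}$ has rank at most $c-1+4r$ everywhere. For $j>c-1+4r$, a generic projective subspace of codimension $j$ is transverse to this map and hence disjoint from its image. Thus $t^j=0$, where $t$ is the first Stiefel--Whitney class of the tautological line bundle on $\mathbb{P}(\widetilde\Xi)$. The pushforward of $t^{c-s-1+i}$ to $\widetilde\M$ is the degree $i$ part of $w(\widetilde\Xi)^{-1}$. It vanishes for $i>s+4r$, as claimed.

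Finally apply the pushforward $\sigma_*$ to \eqref{eq:w}. It preserves degrees, and $\sigma_*1=1$. By the projection formula, $\alpha=\sigma_*w(\mathcal{W})$ has the required property.
\end{proof}

\begin{theorem}[Grassmannian QP is NP-hard in every model]\label{thm:gr}
Let $k=k(n)$ be arbitrary with $1\le k<n$, and let $\M_n$ be any model of size $n^{O(1)}$ diffeomorphic to $\Gr(k,n)$. Then convex QP over $\M_n$ is NP-hard.
\end{theorem}
\begin{proof}
We may assume $k\le n/2$. By Theorem~\ref{thm:cut}, it suffices to show that $\kappa(\M_n)\ge n^{1/7}$ for all large $n$ of the form $3\cdot2^j$. If $k>n/9$, then $\Delta\ge\binom nk\ge2^{n/9}$, and the bound follows from Proposition~\ref{prop:degree}.

Let $k\le n/9$. The subspaces containing a fixed $\R^{k-1}$ form a copy of $\mathbb{RP}^{n-k}$, with cohomology ring $\mathbb{F}_2[t]/(t^{n-k+1})$ and tautological line bundle $\lambda$. The tangent bundle of $\Gr(k,n)$ restricts to $\operatorname{Hom}(\lambda\oplus\R^{k-1},\lambda^\perp)$, whose total class is
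\[
(1+t)^{n-k+1}(1+t)^{-(k-1)}=(1+t)^{n-2k+2}.
\]
As $4n/3$ is a power of two exceeding $n-k$, we have $(1+t)^{4n/3}=1$. So this class equals $(1+t)^{-e}$ with $e=n/3+2k-2$. Restricting Proposition~\ref{prop:sw} to $\mathbb{RP}^{n-k}$ gives polynomials $\alpha,\alpha'$ of degree at most $5r$, with constant term $1$, such that
\[
\alpha\equiv\alpha'(1+t)^e\pmod{t^{n-k+1}}.
\]
Suppose $5r<n/3$. Then both sides have degree less than $2n/3+2k\le n-k$, so they are equal as polynomials. This gives $\deg\alpha\ge e\ge n/3$, a contradiction. Hence $r\ge n/15$, and $\kappa\ge n^{1/7}$ for large $n$.
\end{proof}

Spheres and Stiefel manifolds have trivial normal bundle in their usual models, so $w(T\M)=1$ and Proposition~\ref{prop:sw} imposes nothing. This is as it must be, since $\V(k,n)$ with $k$ fixed is cut out by a fixed number of quadrics.

\section{QP with few critical points is tractable}\label{sec:alg}

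The converse to Theorem~\ref{thm:main} follows from the symbolic homotopy method of \cite{HKPSW}; see \cite{BGHS,SS} for closely related bounds on the number of arithmetic operations. We give the argument in the bit model. The polynomial $\Phi$ below is a version of the ED polynomial of \cite{OS}.

\begin{proposition}\label{prop:alg}
QP over an explicit model of size $\tau$, with inputs of length $\ell$, is solved by a circuit of size $(\tau\Delta\ell)^{O(1)}$.
\end{proposition}
\begin{proof}
Identify $f$ in \eqref{eq:f} with $(A,b)\in\C^K$, $K=N(N+3)/2$. The pairs $(f,z)$ with $z$ a critical point of $f$ form a vector bundle over $X_{\mathrm{reg}}$, of total dimension $K$. The closure of its image under $(f,z)\mapsto(f,f(z))$ is an irreducible hypersurface $\{\Phi(f,T)=0\}$, with $\Phi$ a primitive irreducible integer polynomial. On this bundle $dT=z^\tp db+\frac12z^\tp(dA)z$. Hence, generically,
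\begin{equation}\label{eq:z}
z=-\nabla_b\Phi/\partial_T\Phi,
\end{equation}
and so $\deg_T\Phi=\Delta$. Along a line in the space of $(f,T)$, the conditions $\eta=Az+b$ and $T=f(z)$ are $N$ equations of bidegree $(1,1)$ and one of bidegree $(2,1)$ on $\overline{\mathcal{N}}\times\mathbb{P}^1\subseteq\mathbb{P}^{2N}\times\mathbb{P}^1$. By Lemma~\ref{lem:delta} and B\'ezout's inequality, $D\coloneqq\deg\Phi\le(2N+1)\Delta$.

Call a real $f$ \emph{good} if $\Phi(f,\cdot)$ has degree $\Delta$ and distinct roots. For good $f$, the minimum $\min_\M f$ is the least real root. Indeed, the minimum is a root for almost all $f$, hence for all $f$ by continuity. Conversely, a real simple root extends to a real analytic function of $f'$ near $f$. For generic real $f'$, the point \eqref{eq:z} is real and satisfies $z=\varphi(\psi(z))$, so it lies in $\M$. Letting $f'\to f$ shows that the root is a value of $f$ on $\M$.

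Next we bound the coefficients of $\Phi$. Writing $z=\varphi(p)$ and $b=-Az+\eta$, with $\eta$ in the conormal space, parameterizes $\{\Phi=0\}$ by the product of $P$ and an affine space, using $\tau^{O(1)}$-small polynomials. Let $D'=2(K+1)D$. Substitute this parameterization into a polynomial $\Psi(f,T)$ of degree at most $D'$, clear denominators, and take the pseudoremainder modulo $F$. The result is zero exactly when $\Phi$ divides $\Psi$. This is a linear system in the coefficients of $\Psi$, with integer entries of $D'\tau^{O(1)}$ bits. Its rank is at most half the number of unknowns, because
\[
\binom{D'-D+K+1}{K+1}\Big/\binom{D'+K+1}{K+1}\ge(1-D/D')^{K+1}\ge\frac12.
\]
By Siegel's lemma it has a nonzero integer solution with entries of $(\tau\Delta)^{O(1)}$ bits. By Gelfond's inequality the same bound holds for the factor $\Phi$; see \cite{BG} for both results.

We now describe the data built into the circuit. Choose an integer point $f^\circ$ that is good and whose $\Delta$ critical points are nondegenerate and lift under $\psi$ to points of $P$ with $\varphi_0\,\partial F/\partial p_0\ne0$. By \eqref{eq:z} and a resultant in $T$, these conditions hold off a hypersurface of degree $(\tau\Delta)^{O(1)}$. So $f^\circ$ may be taken with entries at most $(\tau\Delta)^{O(1)}$. The lifted critical points form a single point $p^\circ$ with coordinates in the algebra $\mathcal{A}=\mathbb{Q}[T]/(\Phi(f^\circ,T))$. By \eqref{eq:z} and the bound on $\Phi$, both $\mathcal{A}$ and $p^\circ$ are described by $(\tau\Delta)^{O(1)}$ bits.

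Given a good input $f$, put $f_s=(1-s)f^\circ+sf$. Apply Newton iteration in $\mathcal{A}[[s]]$, starting from $p^\circ$, to the equation $F=0$ together with the $d$ critical point equations of $f_s\circ\varphi$ on $P$. This computes the solution $p(s)$ modulo $s^{2D+1}$. By the usual majorant argument, the coefficient of $s^j$ has $(j+1)(\tau\Delta\ell)^{O(1)}$ bits. The gates of the arithmetic circuit compute $\tau$-small polynomials, so all intermediate values also have polynomial length. The characteristic polynomial of multiplication by $f_s(\varphi(p(s)))$ on $\mathcal{A}[[s]]$ is $\Phi(f_s,T)$ divided by its leading coefficient in $T$. Its coefficients are rational functions of $s$ of degree at most $D$, so Pad\'e approximation recovers them. We set $s=1$ and approximate the least real root.

For an arbitrary input, a random perturbation of size $2^{-\ell-\tau^{O(1)}}$ changes the minimum by less than $2^{-\ell-1}$ and is good with probability at least $3/4$, by the Schwartz--Zippel lemma. The median of $O(\ell)$ runs fails with probability less than $2^{-\ell-1}$. So one choice of random bits serves for all inputs of length at most $\ell$, and we build it into the circuit.
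\end{proof}

\begin{corollary}[Dichotomy]\label{cor:dich}
Assume that, for some $\gamma>0$ and all large $m$, maximum cut on $m$ vertices requires circuits of size $2^{m^\gamma}$. Let $\M_n$ be explicit models of size $n^{O(1)}$. Then QP over $\M_n$ has circuits of size $2^{(\log n\ell)^{O(1)}}$ if and only if $\Delta(\M_n)\le2^{(\log n)^{O(1)}}$.
\end{corollary}
\begin{proof}
One direction is Proposition~\ref{prop:alg}. For the other, suppose QP has such circuits. By Theorem~\ref{thm:main}, maximum cut on $m=\lfloor c(\log\Delta/\log\tau)^{1/24}\rfloor$ vertices has circuits of size $2^{(\log n)^{O(1)}}$. The assumption forces $m\le(\log n)^{O(1)}$, and so $\log\Delta\le(\log n)^{O(1)}$.
\end{proof}

\section{Conclusion}

To prove that QP over a new manifold is NP-hard, it now suffices to count critical points, or to compute the cohomology of the manifold. When the obstruction is topological, as it is for the Grassmannian, no change to another model of polynomial size can remove it. Conversely, any explicit model with few critical points admits small circuits, and under the assumption of Corollary~\ref{cor:dich} these are, at the quasipolynomial scale, the only tractable ones.

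\subsection*{Future work}
We have not tried to optimize the exponent $1/24$, and it would be interesting to know whether the complexity of QP is always $\Delta^{\Omega(1)}$ up to factors polynomial in $\tau$. The Borsuk--Ulam step in Lemma~\ref{lem:frame} is the main obstacle to making the reduction uniform for uniformly given models. We do not know whether an FPTAS can be excluded for all models with polynomially bounded condition numbers. Finally, we ask whether a long nonzero cup product in $H^*(\M;\mathbb{F}_2)$ already forces large free rank. This would give a single explanation for all the examples in Sections~\ref{sec:many} and~\ref{sec:gr}.

\end{document}
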